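\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Joint Data and Semantics Lossy Compression: A Short Proof and a Correction of the Second-Order Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint data and semantics lossy compression, an encoder observes one of two correlated sources and the decoder reconstructs both. For finite memoryless sources and separable distortion measures, Yang, Shi, Shao, and Yuan stated a second-order converse with remainder $O(\log k)$ at blocklength $k$. We give a short proof that uses only type counting, Farkas' lemma, and the inequalities of Pinsker, Hoeffding, and Berry--Esseen. Their regularity assumptions are replaced by the weaker requirement that all optimal test channels give the same dispersion. The proof yields the remainder $O(\log k)$ except in one explicit degenerate case, where it yields $O(k^{1/3}\log^{2/3}k)$. This exception cannot be removed. We construct a source that satisfies every hypothesis of the original theorem and beats its bound by order $k^{1/3}$ at every fixed excess distortion probability.
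\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} compressed description often has to serve two purposes: reproducing the observed data, and estimating a hidden quantity, the semantics, that is correlated with the data. Joint data and semantics lossy compression (JDSLC) models this task by imposing one distortion constraint on each. Its rate-distortion function $R$ was found in \cite{Liu}. The main theorem of Yang, Shi, Shao, and Yuan \cite[Theorem~2]{Source} states that, under regularity assumptions, a code of blocklength $k$ with $M$ codewords and excess distortion probability at most $\epsilon$ satisfies
\begin{equation}\label{eq:claim}
\log M\ge kR+\sqrt{k\tilde{\cV}}\,Q^{-1}(\epsilon)-O(\log k).
\end{equation}
Here $Q$ is the standard Gaussian tail function. The dispersion $\tilde{\cV}$ is the sum of two variances, one from the data and one from the uncertainty about the semantics given the data.

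The difficulty in proving \eqref{eq:claim} is that the second variance depends on the codeword. An encoder might therefore give up some rate in exchange for a more favorable variance. We bound this exchange directly. The optimal joint distributions of data and reconstruction form a polytope, and the variance is a linear function of the joint distribution. By Farkas' lemma and Pinsker's inequality, wasting $\delta$ nats per letter moves the variance by $O(\sqrt\delta)$, apart from sampling fluctuations. When the variance is positive, this gains $O(\sqrt{k\delta\log k})$ nats over the block and costs $k\delta$ nats. The net gain is $O(\log k)$.

Subsection~\ref{sec:related} reviews earlier work, and Subsection~\ref{sec:contrib} lists our results.

\subsection{Related Works and Discussions}\label{sec:related}

The dispersion of lossy compression of a directly observed source was determined in \cite{Ingber,KV12}, and Tan \cite{Tan} recently found the third-order term for finite alphabets. Kostina and Verd\'u \cite{KV16} treated a hidden source with one distortion constraint. Their converse and its adaptations to JDSLC in \cite{Source,Companion} are the closest work to ours. Achievability for JDSLC is studied in \cite{Companion}, and Li and Li \cite{LiLi} give another approach to achievability with a hidden source and several constraints.

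The proof in \cite{Source} re-solves the rate-distortion problem for each source type and uses the resulting Lagrange multipliers in a one-shot bound. It then invokes \cite[Theorem~11]{KV16} to minimize a tail probability over conditional types. Finally, it differentiates the rate-distortion function in the source distribution and expands both that function and the optimal conditional variance in Taylor series. Two degenerate cases are referred to the methods of \cite{KV12}. Our proof needs none of these steps. It uses one pair of multipliers and never perturbs the rate-distortion problem.

Several of our ingredients have precedents. The optimality conditions in Property~\ref{prop:tilt} are classical \cite{Csiszar} and appear for two constraints in \cite{Companion}; the same backward kernel is used in \cite{Tan}. Counting joint types one codeword at a time is standard \cite{CK}, and Wu and Joudeh \cite{Wu} apply it to hidden sources. Our use of Farkas' lemma is a scalar form of Hoffman's error bound \cite{Hoffman}. Cao \cite{Cao} uses a duality gap to confine a variance to its range over the optimizers in problems with side information.

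From channel coding we take the idea of balancing a quadratic loss of information against a linear change of variance \cite{Strassen,PPV,CaoTom}. Our exceptional case is the analogue of the \emph{exotic} channels of Polyanskiy, Poor, and Verd\'u \cite{PPV}, whose term we borrow. For joint source-channel coding, Baghali Khanian et al.\ \cite{JSCC} prove a square-root estimate analogous to our Lemma~\ref{lem:var}. They also show that exotic channels give a gain of order $k^{1/3}$ at every error probability. Our counterexample exploits the same mechanism.

\subsection{Contributions and Organization}\label{sec:contrib}

We consider finite memoryless sources, separable distortion measures, and distortion levels above their minima. We assume that $\tilde{\cV}$ is the same for all optimal test channels, which follows from the hypotheses of \cite{Source}.
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:claim} for every problem that is not exotic in the sense of Definition~\ref{def:exotic}. Inactive constraints and zero dispersion are allowed, and no differentiability is needed.
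\item For exotic problems, the same proof gives \eqref{eq:claim} with remainder $O(k^{1/3}\log^{2/3}k)$.
\item We exhibit an exotic problem that meets all hypotheses of \cite[Theorem~2]{Source} and violates \eqref{eq:claim}. That theorem is therefore false as printed, although its first two terms are correct.
\end{itemize}

Section~\ref{sec:prelim} gives the model and describes the optimal test channels. Sections~\ref{sec:nonasym} and~\ref{sec:asym} present the nonasymptotic and second-order converses. Section~\ref{sec:case} contains the counterexample, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:aux} collects auxiliary results, and Appendix~\ref{app:main} proves the main theorem.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $\Phi=1-Q$. We write $\pi[f]$ for the mean of a function $f$ under a distribution $\pi$.

\subsection{JDSLC in the Block Setting}

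We keep the first three assumptions of \cite{Source} throughout.
\begin{enumerate}[label=(\roman*)]
\item The semantics and data $(S_i,X_i)$, $1\le i\le k$, are i.i.d.\ with distribution $P_{SX}$.
\item Block distortions are averages of single-letter measures $\sd_s:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$ and $\sd_x:\cA\times\hat{\cA}\to[0,\infty)$.
\item The alphabets $\mathcal S,\cA,\hat{\mathcal S},\hat{\cA}$ are finite.
\end{enumerate}
Write $P=P_X$, and delete from $\cA$ any letter of probability zero. A reconstruction letter is a pair $w=(z,y)\in\cW\triangleq\hat{\mathcal S}\times\hat{\cA}$.

\begin{definition}
A $(k,M,d_s,d_x,\epsilon)$ code consists of a random encoder $P_{U|X^k}$, with $U\in\{1,\dots,M\}$, and a random decoder $P_{W^k|U}$ such that, under the Markov chain $S^k-X^k-U-W^k$, the success event
\[
\cE\triangleq\Big\{\sum_{i=1}^k\sd_s(S_i,Z_i)\le kd_s,\ \ \sum_{i=1}^k\sd_x(X_i,Y_i)\le kd_x\Big\}
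\]
has probability at least $1-\epsilon$. The smallest possible $M$ is denoted by $M^\star(k,d_s,d_x,\epsilon)$.
\end{definition}

\subsection{Tilted Information}

Let $\bar\sd_s(x,z)\triangleq\EE[\sd_s(S,z)|X=x]$, and put
\[
\Delta_s(x,w)\triangleq\bar\sd_s(x,z)-d_s,\qquad \Delta_x(x,w)\triangleq\sd_x(x,y)-d_x .
\]
For a distribution $\pi$ on $\cA\times\cW$, let $\pi_X,\pi_W$ be its marginals and $I(\pi)$ its mutual information. The rate-distortion function is
\begin{equation}\label{eq:R}
R=R_{S,X}(d_s,d_x)\triangleq\min\{I(\pi):\ \pi_X=P,\ \pi[\Delta_s]\le0,\ \pi[\Delta_x]\le0\}.
\end{equation}
It is convex and nonincreasing in $(d_s,d_x)$. We call its minimizers \emph{optimal}. Fix
\begin{equation}\label{eq:interior}
d_s>\EE\big[\min_z\bar\sd_s(X,z)\big],\qquad d_x>\EE\big[\min_y\sd_x(X,y)\big],
\end{equation}
and fix a subgradient $-(\lambda_s,\lambda_x)$ of $R_{S,X}$ at this point, so that $\lambda_s,\lambda_x\ge0$.

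In \cite{Source}, the distortion pairs are divided into four regions according to which constraints are tight for all optimizers. The region where both are tight is $\mathcal D_{sx}$, and the union of the four interiors is $\mathcal D_{\mathrm{in}}$. That paper takes $(d_s,d_x)\in\mathcal D_{\mathrm{in}}$ and lets $-(\lambda_s,\lambda_x)$ be the gradient, which is a special case of our setting.

Put $\Delta\triangleq\lambda_s\Delta_s+\lambda_x\Delta_x$. For a distribution $q$ on $\cW$, let $\jmath_q(x)\triangleq-\log\sum_wq(w)e^{-\Delta(x,w)}$. Fix an optimal $\pi^\star$. The tilted information is $\jmath\triangleq\jmath_{\pi^\star_W}$. Define the backward kernel and its mass by
\[
B(x|w)\triangleq P(x)e^{\jmath(x)-\Delta(x,w)}>0,\qquad c(w)\triangleq\sum_xB(x|w).
\]
Write $qB$ for the measure $q(w)B(x|w)$ on $\cA\times\cW$. Every distribution $\pi$ has a \emph{slack} and a \emph{defect},
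\[
u(\pi)\triangleq-\pi[\Delta],\qquad
\delta(\pi)\triangleq D(\pi\|\pi_WB)=\sum_{x,w}\pi(x,w)\log\frac{\pi(x,w)}{\pi_W(w)B(x|w)} .
\]
Substituting the definition of $B$ gives
\begin{equation}\label{eq:identity}
D(\pi\|P\times\pi_W)=\pi[\jmath]+u(\pi)+\delta(\pi).
\end{equation}

\begin{property}\label{prop:tilt}
We have $P[\jmath]=R$, and $c(w)\le1$ for all $w$. Every distribution $\pi$ satisfies
\begin{equation}\label{eq:defect}
\delta(\pi)\ge\tfrac12\|\pi-\pi_WB\|_1^2,\qquad \delta(\pi)\ge\sum_w\pi_W(w)\log\frac1{c(w)} .
\end{equation}
The optimal distributions are exactly the solutions of the linear system
\begin{equation}\label{eq:polytope}
\pi\ge0,\quad \pi_X=P,\quad \pi=\pi_WB,\quad \pi[\Delta_s]\le0,\quad \pi[\Delta_x]\le0,\quad u(\pi)\le0 .
\end{equation}
\end{property}

\begin{proof}
Whenever $\pi_X=P$, the subgradient inequality gives
\[
I(\pi)\ge R_{S,X}(d_s+\pi[\Delta_s],\,d_x+\pi[\Delta_x])\ge R-\pi[\Delta].
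\]
The distribution $\pi^q(x,w)\triangleq P(x)q(w)e^{\jmath_q(x)-\Delta(x,w)}$ has first marginal $P$. Hence, for every $q$,
\[
P[\jmath_q]=D(\pi^q\|P\times q)+\pi^q[\Delta]\ge I(\pi^q)+\pi^q[\Delta]\ge R .
\]
For $q=\pi^\star_W$ we also have $P[\jmath_q]=I(\pi^\star)+\pi^\star[\Delta]-D(\pi^\star\|\pi^q)\le R$. Thus $\pi_W^\star$ minimizes $P[\jmath_q]$, with value $R$. The derivative of $P[\jmath_q]$ as $q$ moves from $\pi^\star_W$ toward the point mass at $w$ is $1-c(w)$, so $c(w)\le1$.

The first bound in \eqref{eq:defect} is Pinsker's inequality, after the missing mass of $\pi_WB$ is placed on an extra point. The second is the log-sum inequality. Finally, if $\pi$ is feasible in \eqref{eq:R}, then \eqref{eq:identity} reads $I(\pi)=R+u(\pi)+\delta(\pi)$, where $u(\pi),\delta(\pi)\ge0$. So $\pi$ is optimal if and only if both vanish, which gives \eqref{eq:polytope}.
\end{proof}

The dispersion is defined in \cite{Source} by taking any optimal $\pi$, letting $(S,X,W)\sim P_{S|X}\pi$, and setting
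\[
\tilde{\cV}\triangleq\Var\Big[\log\frac{\pi(X|W)}{P(X)}+\lambda_s\big(\sd_s(S,Z)-d_s\big)+\lambda_x\big(\sd_x(X,Y)-d_x\big)\Big].
\]
Since $\pi=\pi_WB$, the random variable in brackets equals $\jmath(X)+\lambda_s(\sd_s(S,Z)-\bar\sd_s(X,Z))$. Its second term has mean zero given $(X,W)$. Therefore
\begin{equation}\label{eq:disp}
\tilde{\cV}=\cV+\pi[v],\qquad \cV\triangleq\Var[\jmath(X)],\qquad v(x,w)\triangleq\lambda_s^2\,\Var[\sd_s(S,z)|X=x].
\end{equation}

\section{Nonasymptotic Converse Bound}\label{sec:nonasym}

The size of the code enters our argument only through the following bound. It says that $\log M$ must pay for the tilted information, the slack, and the defect.

\begin{theorem}\label{thm:count}
(Converse): For any code with $M$ codewords, let $\Pi$ be the joint type of $(X^k,W^k)$, and let
\[
J\triangleq\sum_{i=1}^k\jmath(X_i),\qquad L\triangleq\log M+(|\cA||\cW|+1)\log(k+1).
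\]
Then
\[
\PP\big[J+ku(\Pi)+k\delta(\Pi)>L\big]\le\frac1{k+1}.
\]
\end{theorem}

\begin{proof}
If $(x^k,w^k)$ has joint type $\pi$, then $P^k(x^k)=e^{-kD(\pi\|P\times\pi_W)}\prod_i\pi(x_i|w_i)$. For fixed $w^k$, the set of such $x^k$ therefore has probability at most $e^{-kD(\pi\|P\times\pi_W)}$. Bounding $P_{U|X^k}$ by one, averaging over the decoder, and summing over the $M$ indices gives
\[
\PP[\Pi=\pi]\le Me^{-kD(\pi\|P\times\pi_W)} .
\]
Sum this over the at most $(k+1)^{|\cA||\cW|}$ types with $kD(\pi\|P\times\pi_W)>L$, and use \eqref{eq:identity}.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asym}

Two further assumptions are made in \cite{Source}.
\begin{enumerate}
\item[(iv)] For every data distribution near $P$, with $P_{S|X}$ fixed, an optimal reconstruction distribution has the same support as $\pi^\star_W$. Also, $R$ is twice continuously differentiable in the data distribution near $P$.
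\item[(v)] Some function $\bar\sd_s(x_1,\cdot)$ and some function $\sd_x(x_2,\cdot)$ are nonconstant.
\end{enumerate}
In their place we require only that the dispersion be well defined.
\begin{enumerate}
\item[(iv$'$)] The mean $\pi[v]$ has the same value $v^\star$ for all optimal $\pi$.
\end{enumerate}
By \eqref{eq:disp}, this is implicit in treating $\tilde{\cV}$ as a function of $(d_s,d_x)$, as \cite{Source} does. It also follows from (iv), as we check in Corollary~\ref{cor:source}.

\begin{definition}\label{def:exotic}
The problem is \emph{exotic} if $v^\star=0$ and yet $v(x,w)>0$ for some $x$ and some $w$ with $c(w)=1$.
\end{definition}

Such a letter $w$ has a random distortion and is used by no optimizer, although it meets the optimality condition $c(w)\le1$ with equality. A problem is not exotic if $v^\star>0$, or if $\lambda_s=0$, or if an optimizer uses every $z\in\hat{\mathcal S}$. Nor is it exotic if $v(x,w)$ does not depend on $w$, as for the erased fair coin flips studied in \cite{Source}.

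\begin{theorem}\label{thm:main}
(Converse, Second-Order Asymptotics): Assume (i)--(iii), (iv$'$), and \eqref{eq:interior}, and fix $0<\epsilon<1$. There is a constant $C$ such that, for all large $k$, every $(k,M,d_s,d_x,\epsilon)$ code satisfies
\begin{equation}\label{eq:main}
\log M\ge kR+\sqrt{k\tilde{\cV}}\,Q^{-1}(\epsilon)-C\rho_k,
\qquad
\rho_k\triangleq\begin{cases}\log k&\text{if the problem is not exotic,}\\ k^{1/3}\log^{2/3}k&\text{if it is exotic.}\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:source}
The bound \eqref{eq:main} holds under the hypotheses of \cite[Theorem~2]{Source}, namely (i)--(v), $(d_s,d_x)\in\mathcal D_{\mathrm{in}}$, and $0<\epsilon<1$.
\end{corollary}

\begin{proof}
Only (iv$'$) needs checking. If $\lambda_s=0$, then $v\equiv0$. If $\lambda_s>0$, then \eqref{eq:polytope} forces $\pi[\Delta_s]=u(\pi)=0$ for all optimal $\pi$, and we show that the optimizer is unique. Suppose that $\pi\ne\pi'$ are optimal, labeled so that $\pi'[\Delta_x]\le\pi[\Delta_x]$. For $t\ge0$, the point $\pi+t(\pi'-\pi)$ satisfies \eqref{eq:polytope} as long as its $W$-marginal is nonnegative. Since $\pi_W\ne\pi'_W$, there is a largest such $t$. It gives an optimizer that omits a letter used by $\pi$. This contradicts (iv) at the data distribution $P$ itself.
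\end{proof}

Under (i)--(v) and for $(d_s,d_x)\in\mathsf{int}(\mathcal D_{sx})$, the achievability result of \cite{Companion} states that $\log M^\star\le kR+\sqrt{k\tilde{\cV}}Q^{-1}(\epsilon)+O(\log k)$. Combining it with Corollary~\ref{cor:source} gives the two-sided expansion \cite[Theorem~3]{Source} for problems that are not exotic. Like \cite{Source}, we quote that direction without reproving it. None of our proofs uses it.

\section{Case Study: An Exotic Source}\label{sec:case}

This section shows that Theorem~\ref{thm:main} needs its second case. It plays no part in the proof of that theorem.

Let $h$ be the binary entropy function and $r(t)\triangleq\log2-h(t)$. Put
\[
p=\tfrac15,\qquad \ell=-r'(p)=\log4,\qquad a=\frac{\log(8/5)}{\log4},\qquad\text{so that}\quad \ell(a-p)=r(p)>0 .
\]
Let $X'\sim\mathrm{Bernoulli}(1/2)$, $X''\sim\mathrm{Bernoulli}(1/3)$, and a uniform sign $T\in\{-1,1\}$ be independent. The data are $X=(X',X'')$, and the semantics are $S=(X',T)$. Take $\hat{\mathcal S}=\{0,1,*\}$, $\hat{\cA}=\{0,1\}$, $d_s=d_x=p$, and
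\[
\sd_s(S,z)=\begin{cases}1\{X'\ne z\},&z\in\{0,1\},\\ a(1+T),&z=*,\end{cases}
\qquad \sd_x(X,y)=1\{X''\ne y\}.
\]

\begin{theorem}\label{thm:example}
This problem satisfies (i)--(v), and $(p,p)\in\mathsf{int}(\mathcal D_{sx})$. It is exotic, with $\tilde{\cV}>0$. For every $0<\epsilon<1$ there is a $\kappa>0$ such that, for all large $k$,
\[
\log M^\star(k,p,p,\epsilon)\le kR+\sqrt{k\tilde{\cV}}\,Q^{-1}(\epsilon)-\kappa k^{1/3}.
\]
\end{theorem}

The next two subsections prove the theorem.

\subsection{Rate-Distortion Function}

Define
\[
B_0(x|w)\triangleq\tfrac{16}{25}\,4^{-\bar\sd_s(x,z)-\sd_x(x,y)}=e^{-2h(p)-\ell\Delta_s(x,w)-\ell\Delta_x(x,w)} .
\]
For $z\ne*$, this is a pair of independent binary symmetric channels with crossover probability $p$. For $z=*$, the first bit is uniform instead, because $\frac45\,4^{-a}=\frac12$. So $B_0(\cdot|w)$ is always a distribution, and every $\pi$ satisfies
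\begin{equation}\label{eq:slb}
I(\pi)=H(\pi_X)-2h(p)-\ell\pi[\Delta_s]-\ell\pi[\Delta_x]+D(\pi\|\pi_WB_0).
\end{equation}
If $\pi=qB_0$, then $\pi[\Delta_x]=0$ and $\pi[\Delta_s]=(a-p)\,q(\{z=*\})$. Hence a feasible $\pi$ for a data distribution $\bar P$ has $I(\pi)\ge H(\bar P)-2h(p)$, with equality if and only if $\pi=qB_0$ for a distribution $q$ on $\{0,1\}^2$.

The four equations $\sum_{w\in\{0,1\}^2}q(w)B_0(x|w)=\bar P(x)$ have an invertible matrix. At $\bar P=P$, the solution is $\mathrm{Bernoulli}(1/2)\times\mathrm{Bernoulli}(2/9)$, which is strictly positive. Thus, for all $\bar P$ near $P$, the optimizer is unique, its reconstruction support is $\{0,1\}^2$, and the rate is $H(\bar P)-2h(p)$. This proves (iv). Assumptions (i)--(iii) and (v) are clear.

Near $(p,p)$, identity \eqref{eq:slb} and binary symmetric backward channels give
\[
R-\ell(t_1-p)-\ell(t_2-p)\le R_{S,X}(t_1,t_2)\le H(P)-h(t_1)-h(t_2).
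\]
So $R_{S,X}$ is differentiable at $(p,p)$, with $\lambda_s=\lambda_x=\ell$. By convexity, its subgradients at nearby points are close to $(-\ell,-\ell)$. Both constraints are then tight for all optimizers at those points, so $(p,p)\in\mathsf{int}(\mathcal D_{sx})$.

The definitions now give $\jmath(x)=-\log P(x)-2h(p)$, $B=B_0$, and $c\equiv1$. We have $v=0$ for $z\ne*$ and $v=\ell^2a^2$ for $z=*$. The problem is therefore exotic, and $\tilde{\cV}=\cV=\frac29\log^22$.

\subsection{Achievability Bound}

We use the binary type covering lemma. Uniformly in $\alpha$ and in $t$ near $p$, the words of length $m$ and weight $\alpha m$ can be covered by $\exp\{m[h(\alpha)-h(t)]^++O(\log m)\}$ Hamming balls of radius $mt$. To see this, turn an optimal test channel into a conditional type by rounding both error counts down. The resulting mutual information is $I=[h(\alpha)-h(t)]^++O(\frac{\log m}{m})$. A random word of the output type covers a given word with probability at least $\theta=e^{-mI-O(\log m)}$. So $\lceil m/\theta\rceil$ independent choices leave on average at most $2^me^{-m}<1$ words uncovered. Taking the union over all weights covers $\{0,1\}^m$ with $e^{mr(t)+O(\log m)}$ balls.

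We build two codebooks for $X'^k$. The \emph{safe} codebook covers $\{0,1\}^k$ with radius $kp$. It has $e^{kr(p)+O(\log k)}$ words and always meets the semantic constraint.

The \emph{risky} codebook outputs $*$ in the last $n=\lfloor\beta k^{2/3}\rfloor$ positions. It covers the first $m=k-n$ positions with radius $mp'\triangleq kp-an+a\sqrt n$. It meets the semantic constraint whenever $\sum_{i>m}T_i\le-\sqrt n$. This event is independent of $X^k$, and its probability tends to $Q(1)>1/7$. Since $m(p'-p)=-(a-p)n+a\sqrt n$ and $\ell(a-p)=r(p)$, Taylor's theorem gives
\[
mr(p')=kr(p)-\ell a\sqrt n+O(n^2/k).
\]
For a small fixed $\beta>0$, there is thus a $\gamma>0$ such that the risky codebook has at most $\exp\{kr(p)-\gamma k^{1/3}\}$ words for large $k$.

Let $\Lambda\triangleq kR+\sqrt{k\cV}\,Q^{-1}(\epsilon)-\gamma k^{1/3}/8$. The encoder sends the weight $\alpha k$ of $X''^k$, which determines $J=\sum_i\jmath(X_i)$. If $J>\Lambda+\gamma k^{1/3}$, it gives up. Otherwise it describes $X''^k$ within radius $kp$ by type covering. It describes $X'^k$ with the safe codebook if $J\le\Lambda$, and with the risky codebook if $J>\Lambda$.

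Entropy is at most cross-entropy, so $kr(p)+k[h(\alpha)-h(p)]^+\le\max\{J,kr(p)\}$. Also $kr(p)\le\Lambda$ for large $k$. Hence $\log M\le\Lambda+O(\log k)$. By the Berry--Esseen theorem, the success probability is at least
\[
\PP[J\le\Lambda]+\tfrac17\,\PP[\Lambda<J\le\Lambda+\gamma k^{1/3}]
=1-\epsilon+\Big(\frac17-\frac18\Big)\frac{\gamma\,\Phi'(Q^{-1}(\epsilon))}{\sqrt{\cV}}\,k^{-1/6}+O(k^{-1/3}).
\]
This exceeds $1-\epsilon$ for large $k$, which proves Theorem~\ref{thm:example} with $\kappa=\gamma/9$. \hfill$\square$

The example locates the faulty step in \cite[Appendix~B]{Source}. When $v^\star=0$, that proof treats the problem as noiseless, because the distortion is deterministic on the optimal support. A code, however, may use letters outside that support.

\section{Conclusion}\label{sec:concl}

For finite memoryless JDSLC problems with a well-defined dispersion, the second-order converse follows from a type count that retains the divergence from the optimal backward kernel. Unless the problem is exotic, this divergence pays for any change of variance up to $O(\log k)$. For exotic problems the remainder is $O(k^{1/3}\log^{2/3}k)$, and our example shows that the exponent $1/3$ cannot be lowered in general. We do not claim that the logarithmic remainder fails for every exotic problem.

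\appendices

\section{Auxiliary Results}\label{app:aux}

We use the following textbook facts.

\begin{lemma}\label{lem:prob}
Let $\Xi$ be a sum of $n$ independent centered random variables, each confined to an interval of length $b$, and let $\sigma^2=\Var[\Xi]$.
\begin{enumerate}[label=(\alph*)]
\item (Hoeffding \cite{Hoeffding}): For $k\ge1$, $\PP[\Xi<-b\sqrt{n\log k}]\le k^{-2}$.
\item (Berry--Esseen \cite[Ch.~XVI.5]{Feller}): If $\sigma>0$, then $|\PP[\Xi\le t]-\Phi(t/\sigma)|\le6b/\sigma$ for all real $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:farkas}
(Farkas, affine form \cite[Ch.~7]{Schrijver}): Let $f,g_1,\dots,g_m$ be affine functions on a Euclidean space. Suppose that the set $\{g_1\le0,\dots,g_m\le0\}$ is nonempty and that $f\le0$ on it. Then there are constants $\mu_j\ge0$ such that $f\le\sum_j\mu_jg_j$ everywhere.
\end{lemma}

The next lemma controls the variance that an encoder can select.

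\begin{lemma}\label{lem:var}
Under (iv$'$), there is a constant $K$ with the following property. If a distribution $\pi$ on $\cA\times\cW$ has each of $\|\pi_X-P\|_\infty$, $\pi[\Delta_s]$, $\pi[\Delta_x]$, and $u(\pi)$ at most $t$, then
\[
|\pi[v]-v^\star|\le K\big(\sqrt{\delta(\pi)}+t\big).
\]
\end{lemma}

\begin{proof}
Write \eqref{eq:polytope} as a list of affine inequalities $g_j\le0$, with each equality counted as two. Both functions $\pm(\pi[v]-v^\star)$ vanish on the solution set. By Lemma~\ref{lem:farkas}, each is bounded by a fixed nonnegative combination of the $g_j(\pi)$. By the hypothesis and \eqref{eq:defect}, every $g_j(\pi)$ is at most $\sqrt{2\delta(\pi)}+t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $k$ be large, and put $\eta\triangleq\sqrt{(\log k)/k}$. Implied constants below do not depend on $k$, the code, or the sequences. We may assume that $\log M\le kR+k\eta$, since otherwise \eqref{eq:main} already holds. Take $\Pi$, $J$, and $L$ from Theorem~\ref{thm:count}, and abbreviate $u=u(\Pi)$ and $\delta=\delta(\Pi)$. Let $b\triangleq\max\sd_s$ and
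\[
N\triangleq\sum_{i=1}^k\big(\sd_s(S_i,Z_i)-\bar\sd_s(X_i,Z_i)\big).
\]
Given $(X^k,W^k)$, the summands of $N$ are independent and centered, each lies in an interval of length $b$, and $\lambda_sN$ has variance $k\Pi[v]$. The success event is
\begin{equation}\label{eq:success}
\cE=\big\{N+k\Pi[\Delta_s]\le0,\ \Pi[\Delta_x]\le0\big\}\subseteq\{\lambda_sN\le ku\}.
\end{equation}

\emph{Step 1: Discarding unlikely pairs.} Call a value $(x^k,w^k)$ of $(X^k,W^k)$ \emph{good} if
\begin{equation}\label{eq:good}
J+ku+k\delta\le L,\qquad \|\Pi_X-P\|_\infty\le\eta,\qquad \Pi[\Delta_s]\le b\eta,\qquad \Pi[\Delta_x]\le0 .
\end{equation}
The first condition fails with probability at most $1/(k+1)$, by Theorem~\ref{thm:count}. The second fails with probability at most $2|\cA|k^{-2}$, by Hoeffding's inequality. On $\cE$ the fourth holds, and failure of the third forces $N<-b\sqrt{k\log k}$, which has probability at most $k^{-2}$. Thus
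\begin{equation}\label{eq:bad}
\PP\big[\cE\text{ occurs and }(X^k,W^k)\text{ is not good}\big]=O(1/k).
\end{equation}

For a good pair, the second condition gives $J=kR+O(k\eta)$, so the first gives $u+\delta\le O(\eta)$. The last two give $u\ge-\lambda_sb\eta$. Since $\delta\ge0$, these bounds and Lemma~\ref{lem:var} yield
\begin{equation}\label{eq:local}
|u|+\delta=O(\eta),\qquad |\Pi[v]-v^\star|=O\big(\sqrt\delta+\eta\big).
\end{equation}

\emph{Step 2: The success probability of a good pair.} Let $G$ be a standard Gaussian variable independent of everything else. We claim that, for $L'\triangleq L+C'\rho_k$ with a large enough constant $C'$, every good pair satisfies
\begin{equation}\label{eq:conditional}
\PP[\cE\,|\,x^k,w^k]\le\PP\big[J+\sqrt{kv^\star}\,G\le L'\,\big|\,x^k\big]+O(k^{-1/2}).
\end{equation}

Suppose first that $v^\star>0$. By \eqref{eq:local}, $\Pi[v]\ge v^\star/2$. Then \eqref{eq:success} and the Berry--Esseen theorem give
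\[
\PP[\cE\,|\,x^k,w^k]\le\Phi\bigg(\frac{ku\sqrt{v^\star/\Pi[v]}}{\sqrt{kv^\star}}\bigg)+O(k^{-1/2}).
\]
By \eqref{eq:local}, the arithmetic--geometric mean inequality, and \eqref{eq:good}, in that order,
\[
ku\sqrt{v^\star/\Pi[v]}\le ku+O\big(k\eta(\sqrt\delta+\eta)\big)\le ku+k\delta+O(k\eta^2)\le L-J+O(\log k).
\]
This proves \eqref{eq:conditional}.

Suppose next that $v^\star=0$. Let $n$ be the number of positions with $v(x_i,w_i)>0$. Only these positions contribute to $\lambda_sN$. If $ku<-\lambda_sb\sqrt{n\log k}$, then the left side of \eqref{eq:conditional} is at most $k^{-2}$, by \eqref{eq:success} and Hoeffding's inequality. Otherwise \eqref{eq:good} gives
\[
J-L\le\lambda_sb\sqrt{n\log k}-k\delta .
\]
\begin{itemize}
\item If the problem is not exotic, each of the $n$ positions has $c(w_i)<1$. The second bound in \eqref{eq:defect} then gives $n=O(k\delta)$, and
\[
J-L\le O\big(\sqrt{k\delta\log k}\big)-k\delta\le O(\log k).
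\]
\item If it is exotic, \eqref{eq:local} gives $n=O(k\Pi[v])=O(k\sqrt\delta+k\eta)$. Using $st\le s^4+t^{4/3}$ for $s,t\ge0$, with $s=(k\delta)^{1/4}$, we obtain
\[
J-L\le(k\delta)^{1/4}\,O\big((k\log^2k)^{1/4}\big)-k\delta+O\big(\sqrt{k\eta\log k}\big)\le O\big(k^{1/3}\log^{2/3}k\big).
\]
\end{itemize}
In both cases $J\le L'$, so the probability on the right side of \eqref{eq:conditional} is one. The claim follows.

\emph{Step 3: Averaging over the data.} By \eqref{eq:bad} and \eqref{eq:conditional},
\[
1-\epsilon\le\PP\big[J+\sqrt{kv^\star}\,G\le L'\big]+O(k^{-1/2}).
\]
The variable $J$ is a sum of $k$ bounded i.i.d.\ terms with mean $R$ and variance $\cV$. Replace it by a Gaussian variable with the same mean and variance, independent of $G$. If $\cV=0$, this changes nothing. If $\cV>0$, it changes the probability by $O(k^{-1/2})$, by the Berry--Esseen theorem applied conditionally on $G$. Since $\tilde{\cV}=\cV+v^\star$,
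\[
1-\epsilon\le\PP\Big[kR+\sqrt{k\tilde{\cV}}\,G\le L'\Big]+O(k^{-1/2}).
\]
If $\tilde{\cV}=0$, the probability on the right must be positive, so $L'\ge kR$. If $\tilde{\cV}>0$, then
\[
L'\ge kR+\sqrt{k\tilde{\cV}}\,Q^{-1}\big(\epsilon+O(k^{-1/2})\big)\ge kR+\sqrt{k\tilde{\cV}}\,Q^{-1}(\epsilon)-O(1).
\]
As $L'=\log M+O(\rho_k)$, this proves \eqref{eq:main}. \hfill$\square$

\end{document}
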